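\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator*{\plimsup}{p-limsup}

\begin{document}
\title{Capacity-Distortion Formulas of Integrated Sensing and Communication with Unbounded Distortion and Non-Vanishing Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Action-dependent integrated sensing and communication with general states and channels is studied. Chen, Oechtering, Skoglund and Luo found its capacity-distortion tradeoff for vanishing error probability, assuming a uniformly bounded distortion function under the average criterion. We remove this assumption and give the tradeoff for every error probability $\epsilon\in[0,1)$. We then eliminate the supremum over auxiliary and input processes when the communication alphabets are finite and the receiver's observation concentrates given the transmitter's knowledge. In that case the maximizers of $n$-letter mutual information programs determine the tradeoff for all $\epsilon$, with no stationarity assumption. For stationary finite-alphabet states without actions, a memoryless channel and additive distortion, we express the tradeoff through the ergodic components, provided that they concentrate in this sense and the encoder can identify them. This gives a strong converse for the finite-alphabet Gel'fand-Pinsker channel with any stationary ergodic state process, and single-letter formulas for identifiable mixtures of i.i.d.\ states.
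\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), one waveform both carries a message and probes the environment, which is modeled by a channel state. A waveform that is good for one task need not be good for the other. The tradeoff is hardest to describe when the environment has long memory or is nonergodic, and in such environments one usually has to accept a positive outage probability.

The tradeoff for i.i.d.\ states estimated at the transmitter was found in \cite{kobayashi,ahmadipour}. Strong converses and finite blocklength bounds for memoryless models were studied in \cite{aws} and \cite{nikbakht}, and channels with memory and feedback in \cite{nikbakht2}. These works do not give the encoder noncausal state information.

Coding with such information goes back to \cite{gp}, and action-dependent states were introduced in \cite{weissman}. The strong converse for the Gel'fand-Pinsker channel with i.i.d.\ states was proved in \cite{tyagi}; see also \cite{oohama}. A one-shot achievability bound based on Poisson processes was given in \cite{li}.

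The capacity and $\epsilon$-capacity of general channels are due to \cite{verdu}. The capacity formula was extended to the Gel'fand-Pinsker channel in \cite{tan}, and to action-dependent ISAC by Chen, Oechtering, Skoglund and Luo \cite{chen}, which is our starting point. The formulas of \cite{chen} concern vanishing error, and the one for average distortion requires a uniformly bounded distortion function. Like the formula of \cite{tan}, they are suprema over all random processes and so are hard to bound from above. For mixed memoryless states, both papers obtain only an inner bound in single-letter form. Explicit $\epsilon$-capacities are known for mixed memoryless channels without encoder side information \cite{yagi}, and for a memoryless channel whose arbitrary state process is known at \emph{both} terminals \cite{tomamichel}.

In this paper, we strengthen the main theorems of \cite{chen} in three steps.
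\begin{enumerate}
\item Theorem~\ref{th:general} holds for every nonnegative distortion function and every $\epsilon\in[0,1)$, and contains \cite[Theorems 1 and 2]{chen}.
\item Theorem~\ref{th:explicit} assumes finite communication alphabets and a concentration condition on the randomness that the encoder does not see. It replaces the supremum over auxiliary and input processes by the solutions of finite concave programs. The formula is still multi-letter and retains an optimization over the action distribution.
\item Theorem~\ref{th:stationary} evaluates the tradeoff for stationary finite-alphabet models without actions whose ergodic components concentrate and are identifiable at the encoder. It extends the strong converse of \cite{tyagi} from i.i.d.\ to all stationary ergodic states.
\end{enumerate}

The first step adapts the code of \cite{li} and the converse of \cite{verdu}. The other two rest on the following observation. If a code beat the mutual information maximizer on a non-negligible set of side information sequences, the encoder could switch to it on that set and exceed the maximum. This parallels the competitive optimality of log-optimal portfolios \cite{bell}. To compare codes with mutual informations we smooth the decoding sets, an idea taken from \cite{liu}.

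Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. The three theorems are proved in Sections~\ref{sec:p1}--\ref{sec:p3}, and Section~\ref{sec:ex} contains examples.

\section{Models and Definitions}\label{sec:model}
\subsection{Notations}
Logarithms are natural, alphabets are standard Borel, and maps are measurable. We set $0\cdot\infty=0$, $\inf\emptyset=\min\emptyset=\infty$ and $\sup\emptyset=-\infty$. The limsup in probability of $\Lambda_n$ is $\plimsup\Lambda_n=\inf\{z:\Pr\{\Lambda_n>z\}\to0\}$. The liminf and limsup in probability of a normalized information density are denoted by $\underline I$ and $\bar I$, as in \cite{chen}.

For a random variable $\Lambda\in[0,\infty]$ with quantile function $F^{-1}$, the trimmed mean (cf.\ \cite{kostina}) is
\begin{equation}\label{eq:trim}
\langle\Lambda\rangle_\epsilon=\int_0^{1-\epsilon}F^{-1}(p)\,dp=\min\{\E[\psi\Lambda]:0\le\psi\le1,\ \E\psi\ge1-\epsilon\}.
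\end{equation}
The minimum is over random variables $\psi$ and is attained by a function of $\Lambda$.

\subsection{Models}
We use the model of \cite{chen}. A uniform message $M$ selects an action $A^n$. The state $S^n$ and the side information sequences $S_e^n$ and $S_d^n$ are drawn from an arbitrary kernel $P_{S_e^nS^nS_d^n|A^n}$. An arbitrary channel $W^n=P_{Y^nZ^n|X^nS^n}$ produces the output $Y^n$ and the echo $Z^n$. We abbreviate the observations of the encoder and the decoder by
\[
V^n=S_e^n,\qquad B^n=(Y^n,S_d^n).
\]
When $n$ is fixed we drop the superscripts, so that $A,V,X,B,\dots$ denote whole blocks.

\begin{definition}
A code consists of a finite message set $\cM$ and deterministic maps
\[
A=f_A(M),\qquad X=f(M,V),\qquad \hat M=h(B),\qquad \hat S=g(M,V,Z).
\]
Its error probability is $P_{e,n}=\Pr\{\hat M\ne M\}$. Its distortion is $\Delta_n=\frac1nd_n(S,\hat S)$, where $d_n:\mathcal S^n\times\hat{\mathcal S}^n\to[0,\infty]$ is arbitrary.
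\end{definition}

\begin{definition}
Let $\epsilon\in[0,1)$. A pair $(R,D)\in[0,\infty)^2$ is $a$-achievable with error $\epsilon$ if some sequence of codes satisfies
\[
\liminf_{n\to\infty}\tfrac1n\log|\cM|\ge R,\qquad\limsup_{n\to\infty}P_{e,n}\le\epsilon,\qquad\limsup_{n\to\infty}\E\Delta_n\le D .
\]
It is $m$-achievable if the last condition is replaced by $\plimsup\Delta_n\le D$. The supremum of such $R$ is denoted by $C_a(\epsilon,D)$ or $C_m(\epsilon,D)$, and the infimum of such $D$ by $D_a(\epsilon,R)$ or $D_m(\epsilon,R)$.
\end{definition}

By a diagonal argument, the achievable triples $(\epsilon,R,D)$ form a closed set under either criterion. In particular, $\epsilon=0$ gives the capacities of \cite{chen}.

\begin{remark}\label{rem:reduce}
We have $\plimsup\Delta_n\le D$ if and only if $\E\min\{1,(\Delta_n-D)^+\}\to0$. Hence the maximal constraint at level $D$ is the average constraint at level $0$ for $d_n^{[D]}=\min\{n,(d_n-nD)^+\}$.
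\end{remark}

The next condition is not needed for Theorem~\ref{th:general}. For a distribution $\mu$ on $\mathcal B^n$, let $\alpha(\mu)=\sup_\phi\E_\mu|\phi-\E_\mu\phi|$, where $\phi$ ranges over the functions that change by at most $1/n$ when one letter is changed.

\begin{definition}
A model with finite $\mathcal A,\mathcal V,\mathcal X,\mathcal B$ is \emph{conditionally concentrated} if
\[
\alpha_n:=\max_a\sum_vP_{V|A}(v|a)\max_x\alpha(P_{B|a,v,x})\to0,
\]
where $P_{B|a,v,x}$ is the law of $B$ when $x$ is sent after action $a$ and observation $v$.
\end{definition}

\begin{lemma}\label{lem:suff}
Let $\mathcal A,\mathcal V,\mathcal X,\mathcal B$ be finite and the channel memoryless. The model is conditionally concentrated in each of the following cases.
\begin{enumerate}
\item The pairs $(S_i,S_{d,i})$ are conditionally independent given $(A^n,V^n)$, while $P_{V^n|A^n}$ is arbitrary.
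\item Given $A^n$, the state is a finite Markov chain whose transition probabilities are at least a constant $\kappa>0$, and $(V_i,S_{d,i})$ is generated from $(A_i,S_i)$ by a memoryless channel.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:suff}.

\section{Main Results}\label{sec:main}
Let $\mathcal P_D$ be the set of sequences of laws
\[
P_{A^n}P_{V^nS^nS_d^n|A^n}P_{U^n|A^nV^n}P_{X^n|U^nV^n}W^n
\]
and estimators $\hat S^n=g_n(A^n,X^n,V^n,Z^n)$ for which $\limsup\E\Delta_n\le D$ and the information densities $\imath$ below exist. The alphabet of $U^n$ is arbitrary. Define $\bar{\mathcal P}_D$ in the same way with $\plimsup\Delta_n\le D$. For such a sequence put
\[
J_\epsilon=\sup\Big\{R:\limsup_{n\to\infty}\Pr\{\imath(A^n,U^n;B^n)-\imath(U^n;V^n|A^n)<nR\}\le\epsilon\Big\}.
\]

\begin{theorem}\label{th:general}
For every model, every sequence of distortion functions, $\epsilon\in[0,1)$ and $D\in[0,\infty)$,
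\[
C_a(\epsilon,D)=\sup_{\mathcal P_D}J_\epsilon,\qquad C_m(\epsilon,D)=\sup_{\bar{\mathcal P}_D}J_\epsilon .
\]
For $\epsilon=0$, one may replace $J_0$ in both formulas by $\underline I(\boldsymbol A,\boldsymbol U;\boldsymbol Y,\boldsymbol S_d)-\bar I(\boldsymbol U;\boldsymbol S_e|\boldsymbol A)$, omitting processes for which both terms are infinite.
\end{theorem}

\begin{remark}
It is argued in \cite[Remark 1]{chen} that the random echo calls for an assumption stronger than uniform integrability. Theorem~\ref{th:general} shows that no assumption is needed. Squared error and logarithmic loss are covered. So is a constraint on the excess distortion probability, by taking $n\mathbf 1\{d_n>nD\}$ as the distortion function.
\end{remark}

\subsection{Conditionally Concentrated Case}
Let $\mathcal A,\mathcal V,\mathcal X,\mathcal B$ be finite, and fix $n$ and an action distribution $P_A$. Only pairs $(a,v)$ of positive probability are considered. The Bayes risk of an input, the least risk, and the set of inputs with excess risk at most $t$ are
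\begin{gather*}
r(a,v,x)=\inf_g\tfrac1n\E[d_n(S,g(Z))\,|\,a,v,x],\qquad r_0(a,v)=\min_xr(a,v,x),\\
\cL_t(a,v)=\{x:r(a,v,x)\le r_0(a,v)+t\}.
\end{gather*}
Let $U$ range over the maps $\mathcal V^n\to\mathcal X^n$ and set $X=U(V)$, as in \cite{dupuis}. Consider
\begin{equation}\label{eq:program}
\Gamma_t=\max_{P_{U|AV}:\ X\in\cL_t(A,V)\text{ a.s.}}I(A,U;B)-I(U;V|A).
\end{equation}
This program is concave, since its objective equals $H(B)+H(V|A,U,B)-H(B|A,U,V)-H(V|A)$. At a maximizer, define the \emph{local rate}
\[
c_t(a,v)=\tfrac1n\E[\imath(A,U;B)-\imath(U;V|A)\,|\,A=a,V=v].
\]
The results below hold for any choice of maximizers. With $\cT_n=\{0,\frac1n,\frac2n,\dots,n\}$, the sensing price of rate $R$ is the random variable
\[
\pi_n(R)=\min\{t\in\cT_n:c_t(A,V)\ge R\}\in[0,\infty].
\]

\begin{theorem}\label{th:explicit}
For a conditionally concentrated model, arbitrary distortion functions, $R>0$ and $\epsilon\in[0,1)$,
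\begin{equation}\label{eq:explicit}
D_a(\epsilon,R)=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\inf_{P_{A^n}}\Big\{\E\,r_0(A^n,V^n)+\big\langle\pi_n(R-\gamma)\big\rangle_{\epsilon+\gamma}\Big\}.
\end{equation}
A pair $(R,D)$ is $m$-achievable with error $\epsilon$ if and only if the right side, computed for $d_n^{[D]}$, is zero.
\end{theorem}

The programs \eqref{eq:program} involve neither $\epsilon$ nor $R$, and without actions the infimum in \eqref{eq:explicit} disappears.

\begin{corollary}\label{cor:gp}
Consider a conditionally concentrated model without actions and with $d_n\equiv0$. Its $\epsilon$-capacity is
\[
C(\epsilon)=\sup\Big\{R:\limsup_{n\to\infty}\Pr\{c_0(V^n)<R\}\le\epsilon\Big\}.
\]
\end{corollary}

By Lemma~\ref{lem:suff}, this applies to every discrete memoryless Gel'fand-Pinsker channel with an arbitrary finite-alphabet state process. If the decoder also knows the state, then $c_0(s^n)$ is the average of the capacities of the channels $W(\cdot|\cdot,s_i)$. We then recover the $\epsilon$-capacity formula of \cite[Theorem 1]{tomamichel} without costs.

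\subsection{Stationary and Mixed States Case}
Now assume that there are no actions, all alphabets are finite, the channel is stationary and memoryless, and $d_n(s^n,\hat s^n)=\sum_id(s_i,\hat s_i)$ with $d$ finite. Let $(V_i,S_i,S_{d,i})_{i\ge1}$ be stationary, and let $\Theta$ be its ergodic component. For a component $\theta$ define
\begin{align*}
D^{(k)}_\theta(R)&=\min\{\E_\theta\,r(V^k,X^k):I_\theta(U;B^k)-I_\theta(U;V^k)\ge kR\},\\
D_\theta(R)&=\lim_{\gamma\downarrow0}\inf_kD_\theta^{(k)}(R-\gamma).
\end{align*}
The minimum is over $P_{U|V^k}$ with $X^k=U(V^k)$, and $r$ is the $k$-letter Bayes risk under $\theta$.

\begin{theorem}\label{th:stationary}
In this setting, suppose that
\begin{enumerate}
\item[(H1)] $\Theta$ is almost surely a function of $(V_i)_{i\ge1}$, and
\item[(H2)] almost every component is conditionally concentrated.
\end{enumerate}
Then for $R>0$ and $\epsilon\in[0,1)$,
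\begin{align}
D_a(\epsilon,R)&=\E D_\Theta(0)+\big\langle D_\Theta(R)-D_\Theta(0)\big\rangle_\epsilon,\label{eq:sa}\\
D_m(\epsilon,R)&=\inf\big\{D:\Pr\{D_\Theta(0)>D\}=0,\ \Pr\{D_\Theta(R)>D\}\le\epsilon\big\}.\label{eq:sm}
\end{align}
\end{theorem}

Both hypotheses hold if $V$ is any stationary process and $(S,S_d)$ is obtained from it through a fixed memoryless channel, because such a channel preserves ergodicity. They also hold if the components are hidden Markov models as in Lemma~\ref{lem:suff} with distinct laws of $V$. Formula \eqref{eq:sa} has the form of truncated power control \cite{caire}: the transmitter gives up communicating where it costs the most in sensing.

\begin{corollary}\label{cor:ergodic}
In the setting of Theorem~\ref{th:stationary}, let the process be ergodic with law $\theta$ and conditionally concentrated. Then
\[
D_m(\epsilon,R)=D_\theta(R),\qquad D_a(\epsilon,R)=(1-\epsilon)D_\theta(R)+\epsilon D_\theta(0).
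\]
Codes of rate at least $R$ with $\plimsup\Delta_n<D_\theta(R)$ have $P_{e,n}\to1$. In particular, for a discrete memoryless Gel'fand-Pinsker channel with any stationary ergodic state process, $P_{e,n}\to1$ at every rate above the capacity
\[
\sup_k\tfrac1k\max_{P_{U|S^k}}\,[I(U;Y^k)-I(U;S^k)] .
\]
\end{corollary}

Thus, when both the error and the distortion are averaged over messages, the first-order tradeoff generally depends on $\epsilon$ even for i.i.d.\ states, unlike the expansion stated in \cite[Proposition 1]{nikbakht}.

\begin{corollary}\label{cor:single}
In the setting of Theorem~\ref{th:stationary}, suppose that under $\theta$ the process $(S,S_d)$ is obtained from $V$ through a stationary memoryless channel. Let $\eta_k=\frac1kH_\theta(V^k)-\lim_n\frac1nH_\theta(V^n)$. Then
\[
D_\theta^{(k)}(R-\eta_k)\le D_\theta(R)\le D_\theta^{(k)}(R).
\]
Consequently, for any mixture of i.i.d.\ laws with distinct marginals of $V$, formulas \eqref{eq:sa} and \eqref{eq:sm} hold with the single-letter function $D^{(1)}_\theta$ in place of $D_\theta$.
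\end{corollary}
The proof is in Appendix~\ref{app:single}. The mixture may be uncountable.

\section{Proof of Theorem \ref{th:general}}\label{sec:p1}
The scheme of \cite{chen} needs boundedness to pay for encoding failures. We select codewords by the Poisson functional representation \cite{lielgamal,li}, which reproduces the test distribution exactly, so that no such failure occurs.

\begin{lemma}\label{lem:coding}
For each $n$, take a law $P_AP_{VSS_d|A}P_{U|AV}P_{X|AUV}W^n$ for which $p=dP_{U|AV}/dP_{U|A}$ exists, an estimator $g_n(A,U,X,V,Z)$, and a function $q(a,u,b)\ge0$ with $\int q(\cdot,\cdot,b)\,dP_{AU}\le1$ for all $b$. Suppose that $\limsup\E\Delta_n\le D<\infty$. Then $(0,D)$ is $a$-achievable with zero error. If $R>0$ and
\[
\limsup_{n\to\infty}\Pr\{q(A,U,B)<e^{nR}p(U|A,V)\}\le\epsilon,
\]
then $(R,D)$ is $a$-achievable with error $\epsilon$.
\end{lemma}

\begin{proof}
Let $R>0$, $N=\lceil e^{nR}/n^2\rceil$ and $\eta=ne^{-nR}$.

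\emph{Codebook Generation.} Independently for each $m\in\{1,\dots,N\}$, draw $A(m)\sim P_A$ and i.i.d.\ codewords $U(m,l)\sim P_{U|A=A(m)}$, $l\ge1$. Also draw the arrival times $\tau(m,l)$ of a unit-rate Poisson process, and a uniform seed with which $P_{X|AUV}$ is realized as a function. Call this collection $\omega_m$, and let $\omega=(\omega_m)_m$.

\emph{Encoding.} Given $m$, take the action $A(m)$, observe $V$, and choose $U=U(m,l)$ with $l$ minimizing $\tau(m,l)/p(U(m,l)|A(m),V)$. Let $\xi$ be the minimum. Compute $X$ from the seed and estimate the state by $g_n$.

Given $(A(m),V)$, the mapping theorem shows that the points $(U(m,l),\tau(m,l)/p)$ with $p>0$ form a Poisson process of intensity $P_{U|AV}\times\mathrm{Leb}$. So $U\sim P_{U|AV}$, and $\xi$ is standard exponential. Averaged over $\omega$, the tuple $(A,U,X,V,S,B,Z)$ has exactly the prescribed law.

\emph{Decoding.} Say that $m'$ passes if $\tau(m',l)\le\eta\,q(A(m'),U(m',l),B)$ for some $l$. Output the passing message if it is unique, and $1$ otherwise.

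\textbf{Error analysis:} The transmitted message passes whenever $\xi\le n$ and $q\ge e^{nR}p$. Its probability of not passing, given $\omega$, is a function $\epsilon(\omega_m)$ of $\omega_m$ alone. These $N$ variables are i.i.d.\ in $[0,1]$ with mean
\[
\bar\epsilon_n\le\Pr\{q<e^{nR}p\}+e^{-n}.
\]
For $m'\ne m$, the collection $\omega_{m'}$ is independent of $B$, and the expected number of its points that pass is at most $\eta$. Therefore
\[
\E\big(P_{e,n}(\omega)-\bar\epsilon_n\big)^+\le N^{-1/2}+N\eta=:\zeta_n^2\to0 .
\]
By Markov's inequality, $P_{e,n}(\omega)\le\bar\epsilon_n+\zeta_n$ with probability at least $1-\zeta_n$. Since distortion is nonnegative, some $\omega$ in this event has expected distortion at most $\E\Delta_n/(1-\zeta_n)$. This $\omega$ is the required deterministic code. For rate zero, take $N=1$ and an $\omega$ whose expected distortion is at most $\E\Delta_n$.
\end{proof}

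Taking $q=dP_{AUB}/d(P_{AU}\times P_B)$, modified on a null set of $b$ if necessary, gives $C_a(\epsilon,D)\ge\sup_{\mathcal P_D}J_\epsilon$.

\emph{Converse.} Take codes achieving $(R,D)$ with error $\epsilon$, and set $U=M$. The law of $(S,Z)$ given $(M,V)$ depends only on $(A,X,V)$. For each $(a,x,v)$, consider the messages with $f_A(m)=a$ and $f(m,v)=x$, and use the rule $g(m,v,\cdot)$ of least conditional risk among them. This estimator has the form $g_n(A,X,V,Z)$ and no larger expected distortion, so the process belongs to $\mathcal P_D$.

For this process $\imath(U;V|A)=0$ and $\imath(A,U;B)=\log(|\cM|P_{M|B}(M|B))$. As in \cite{verdu}, splitting on whether $M=h(B)$ gives
\[
\Pr\{P_{M|B}(M|B)\le e^{-n\gamma}\}\le P_{e,n}+e^{-n\gamma}\qquad(\gamma>0).
\]
Hence $J_\epsilon\ge R$.

Every process satisfies $J_0\ge\underline I-\bar I$, and equality holds for the process just constructed. This proves the statement for $\epsilon=0$. The maximal criterion follows from Remark~\ref{rem:reduce}.\hfill\qedsymbol

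\section{Proof of Theorem \ref{th:explicit}}\label{sec:p2}
We first put codes and test channels on the same footing. Fix $n$ and $P_A$. A \emph{scheme} $\sigma$ consists of a finite set $\mathcal U$, a kernel $P(u|a,v)$, an input map $x(a,u,v)$, and a \emph{metric} $Q(a,u|b)\ge0$ with $\sum_{a,u}Q(a,u|b)\le1$. Its \emph{score} is
\[
\frac1n\log\frac{Q(A,U|B)}{P_A(A)P(U|A,V)} .
\]
Its local rate $c_\sigma(a,v)\in[-\infty,\infty)$ is the conditional mean of the score given $(a,v)$. Lemma~\ref{lem:coding} applies with $q=Q/P_{AU}$, and then $\frac1n\log(q/p)$ is the score.

The scheme is \emph{$t$-admissible} if $X\in\cL_t(A,V)$ almost surely. The chosen maximizer $P_t$ of \eqref{eq:program}, with $Q_t=P_{AU|B}$, is such a scheme. We call it $\sigma_t$. Its local rate is $c_t$, and $n\E c_t=\Gamma_t$.

\begin{lemma}\label{lem:compete}
Let $\sigma$ be $t$-admissible.
\begin{enumerate}
\item[(a)] $n\E c_\sigma(A,V)\le\Gamma_t$.
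\item[(b)] Under $\sigma_t$, the conditional mean of the score given $(A,V,U)$ equals $c_t(A,V)$.
\item[(c)] $\E\exp\{n(c_\sigma(A,V)-c_t(A,V))\}\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
n\E c_\sigma\le H(A)+H(U|A,V)-H(A,U|B)=I(A,U;B)-I(U;V|A).
\end{equation}
Replace $U$ by the map $U^*=x(A,U,\cdot)$. This preserves the law of $(A,V,X)$ and changes the right side by $H(U|A,U^*,B)-H(U|A,U^*,V)$. The change is nonnegative because $U$ and $B$ are independent given $(A,U^*,V)$. Finally, $U^*$ is feasible in \eqref{eq:program}.

(b) Fix $(a,v)$, and let $\ell(u)=\E[\log Q_t(a,u|B)\,|\,a,v,u]$ on the support of $P_t(\cdot|a,v)$. On that support, $\sum_uP(u)(\ell(u)-\log P(u))$ is uniquely maximized by $P\propto e^{\ell}$. If $P_t(\cdot|a,v)$ were not this distribution, changing it while keeping $Q_t$ would contradict (a). So $\ell(u)-\log P_t(u|a,v)$ is constant on the support.

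(c) Let $0<\lambda<1$. On the disjoint union of the two auxiliary alphabets, use the metrics $(1-\lambda)Q_t$ and $\lambda Q$. At $(a,v)$, follow $\sigma$ with probability
\[
w=\frac{\lambda e^{nc_\sigma}}{(1-\lambda)e^{nc_t}+\lambda e^{nc_\sigma}}
\]
and $\sigma_t$ otherwise. The new scheme is $t$-admissible, and $n$ times its local rate is
\[
w\log\frac{\lambda e^{nc_\sigma}}{w}+(1-w)\log\frac{(1-\lambda)e^{nc_t}}{1-w}=\log\big((1-\lambda)e^{nc_t}+\lambda e^{nc_\sigma}\big).
\]
By (a), $\E\log(1+\lambda(e^{n(c_\sigma-c_t)}-1))\le0$. This is a finite sum. Divide by $\lambda$ and let $\lambda\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\gamma>0$ and $K_\gamma=\log(|\mathcal B|/(1-e^{-\gamma}))$. For the metric $Q$ of any scheme there is a metric $\tilde Q\ge e^{-n\gamma}Q$ such that $\Phi=\frac1n\log\tilde Q(A,U|B)$ and $\bar\Phi=\E[\Phi|A,V,U]$ satisfy
\[
\Pr\{|\Phi-\bar\Phi|>\gamma\}\le K_\gamma\alpha_n/\gamma .
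\]
The difference is read as $0$ when both terms are $-\infty$.
\end{lemma}

\begin{proof}
Obtain $B'$ from $b$ by keeping each letter independently with probability $e^{-\gamma}$ and otherwise redrawing it uniformly. Put $\tilde Q(a,u|b)=\E Q(a,u|B')$. This is a metric and is at least $e^{-n\gamma}Q(a,u|b)$. The one-letter transition probabilities lie in $[e^{-K_\gamma},1]$. Hence $\log\tilde Q(a,u|\cdot)$ is either identically $-\infty$ or changes by at most $K_\gamma$ when one letter is changed. Thus $\E|\Phi-\bar\Phi|\le K_\gamma\alpha_n$, and Markov's inequality finishes the proof.
\end{proof}

A code is a scheme with $U=M$ and $Q(a,m|b)=\mathbf 1\{h(b)=m,\ f_A(m)=a\}$. Call $(m,v)$ \emph{good} if $\bar\Phi\ge-2\gamma$ there. Correct decoding implies $\Phi\ge-\gamma$, so
\begin{equation}\label{eq:good}
\Pr\{\hat M=M,\ (M,V)\text{ is not good}\}\le K_\gamma\alpha_n/\gamma\to0 .
\end{equation}

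\emph{Achievability.} Suppose that the right side of \eqref{eq:explicit} is $D<\infty$. The expression increases as $\gamma$ decreases. So, for a fixed small $\gamma$, there are action distributions and functions $\psi(A,V)\in[0,1]$ with
\[
\E\psi\ge1-\epsilon-\gamma,\qquad\limsup_{n\to\infty}\E[r_0+\psi\,\pi_n(R-\gamma)]\le D.
\]
Given $(A,V)$, set $T=\pi_n(R-\gamma)$ with probability $\psi$ and $T=0$ otherwise. For large $n$ we have $T\in\cT_n$ almost surely. Draw $U'$ and $X$ according to $\sigma_T$, and let $U=(T,U')$. Use the metric $Q_t(a,u'|b)/|\cT_n|$ for $u=(t,u')$, smoothed as in Lemma~\ref{lem:smooth}.

Since $P(t,u'|a,v)\le P_t(u'|a,v)$, Lemma~\ref{lem:compete}(b) shows that the conditional mean of the score given $(A,V,U)$ is at least
\[
c_T(A,V)-\gamma-\tfrac1n\log|\cT_n|.
\]
Moreover, $c_T\ge R-\gamma$ with probability at least $\E\psi$. By Lemma~\ref{lem:smooth}, the score is at least $R-4\gamma$ with probability at least $1-\epsilon-\gamma-o(1)$. An estimator within $1/n$ of the Bayes risk has $\E\Delta_n\le\E[r_0+T]+1/n$. By Lemma~\ref{lem:coding}, $(R-4\gamma,D)$ is $a$-achievable with error $\epsilon+\gamma$. Let $\gamma\downarrow0$.

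\emph{Converse.} Take codes achieving $(R,D)$ with error $\epsilon$, and let $P_A$ be the law of $f_A(M)$. Fix a small $\gamma>0$. Let $n$ be so large that $|\cM|\ge e^{n(R-\gamma)}$ and $\E\Delta_n\le D+1$. For $t\in\cT_n$ define
\begin{align*}
G_t(a,v)&=\{m:f_A(m)=a,\ (m,v)\text{ is good},\ f(m,v)\in\cL_t(a,v)\},\\
\beta_t(a,v)&=\Pr\{M\in G_t(a,v)\,|\,A=a,V=v\}=\frac{|G_t(a,v)|}{|\cM|P_A(a)} .
\end{align*}
Consider the scheme that draws $U$ uniformly from $G_t(A,V)$, sends $f(U,V)$, and uses the smoothed metric of the code. If $G_t$ is empty, it uses a dummy symbol of metric zero and any input in $\cL_t$. This scheme is $t$-admissible and satisfies
\[
e^{nc_\sigma}\ge e^{-2n\gamma}|\cM|\beta_t\ge e^{n(R-3\gamma)}\beta_t .
\]
Lemma~\ref{lem:compete}(c) gives $\E[\beta_te^{-nc_t}]\le e^{-n(R-3\gamma)}$, and hence
\begin{equation}\label{eq:rare}
\Pr\{M\in G_t(A,V),\ c_t(A,V)<R-4\gamma\}\le e^{-n\gamma}.
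\end{equation}

Let $\rho=r(A,V,X)-r_0(A,V)\ge0$, so that $\E r_0+\E\rho\le\E\Delta_n$. Let $\mathcal E$ be the event that $(M,V)$ is good, $\rho\le n$, and none of the $n^2+1$ events in \eqref{eq:rare} occurs. By \eqref{eq:good}, \eqref{eq:rare} and Markov's inequality, $\Pr\{\mathcal E\}\ge1-\epsilon-o(1)$.

On $\mathcal E$, the level $t=\lceil n\rho\rceil/n$ satisfies $M\in G_t$ and therefore $c_t\ge R-4\gamma$. Thus $\pi_n(R-4\gamma)\le\rho+1/n$ on $\mathcal E$. Taking $\psi=\mathbf 1_{\mathcal E}$ in \eqref{eq:trim}, we obtain for large $n$
\[
\E\Delta_n\ge\E r_0+\langle\pi_n(R-4\gamma)\rangle_{\epsilon+4\gamma}-1/n .
\]
This proves \eqref{eq:explicit}. The maximal criterion again follows from Remark~\ref{rem:reduce}.\hfill\qedsymbol

\begin{proof}[Proof of Corollary~\ref{cor:gp}]
Here $c_t=c_0$ for all $t$, so $\pi_n\in\{0,\infty\}$. By \eqref{eq:explicit}, a rate $R>0$ is achievable if and only if, for every small $\gamma$, we have $\Pr\{c_0<R-\gamma\}\le\epsilon+\gamma$ for all large $n$. This says that $R$ is at most the stated supremum. The supremum is nonnegative, because Lemma~\ref{lem:compete}(c) for a constant $U$ gives $\Pr\{c_0<-\gamma\}\le e^{-n\gamma}$.
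\end{proof}

\section{Proof of Theorem \ref{th:stationary}}\label{sec:p3}
In this section a scheme may have any length, is defined for all $v$, and includes an estimator $g(u,v,z)$. Let $R_\theta[\sigma]$ and $D_\theta[\sigma]$ be its mean score and its mean distortion per letter under $\theta$. Let $\cR_\theta$ be the closure of the set of pairs $(R,D)$ with $R\le R_\theta[\sigma]$ and $D\ge D_\theta[\sigma]$ for some $\sigma$. By the proof of Lemma~\ref{lem:compete}(a),
\[
\cR_\theta=\{(R,D):D\ge D_\theta(R)\}.
\]

Enumerate as $\sigma_1,\sigma_2,\dots$ the schemes with rational kernels and strictly positive rational metrics. Mixing a metric with the uniform one lowers the score by an arbitrarily small amount, and for positive metrics both means are continuous in $(P,Q)$. So this list generates $\cR_\theta$ for every $\theta$. In particular, $D_\theta(R)$ is measurable in $\theta$.

\begin{lemma}\label{lem:repeat}
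For each $j$ there are $n$-letter schemes $\sigma_j^{(n)}$ whose score and distortion are bounded uniformly in $n$ and, under every ergodic $\theta$, converge in probability to $R_\theta[\sigma_j]$ and $D_\theta[\sigma_j]$.
\end{lemma}

\begin{proof}
Let $\sigma_j$ have length $k$, and let $L=\lfloor(n-k)^+/k^2\rfloor$. Run $\sigma_j$ independently on the disjoint blocks starting at
\[
1+i(Lk+1)+lk,\qquad 0\le i<k,\quad0\le l<L,
\]
and use the product metric. Fewer than $k^2+k$ positions remain, and on them we use a fixed input and a fixed estimate.

Given the process $(V,S,S_d)$, the contributions of the blocks are independent and bounded. It therefore suffices to average their conditional means, which are shifts of one bounded function $\phi$ of that process. Let $\mathsf T$ be the shift. By the mean ergodic theorem, $\frac1L\sum_{l<L}\phi\circ\mathsf T^{lk}$ converges in $L^1$ to a $\mathsf T^k$-invariant function $\phi^*$. By stationarity, the average over all blocks converges in $L^1$ to $\frac1k\sum_{i<k}\phi^*\circ\mathsf T^i$. This function is $\mathsf T$-invariant, so it equals $\E_\theta\phi$.
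\end{proof}

\begin{lemma}\label{lem:switch}
Let $\theta$ be ergodic and $\beta>0$. Suppose that for infinitely many $n$ there are a set $F_n\subseteq\mathcal V^n$ with $P_\theta(F_n)\ge\beta$ and an $n$-letter scheme that has, at every $v\in F_n$, local rate at least $R'$ and conditional mean distortion at most $D'$. Then $(R',D')\in\cR_\theta$.
\end{lemma}

\begin{proof}
Pass to a subsequence on which $P_\theta(F_n)\to\lambda\in[\beta,1]$, and fix $j$. Use the given scheme on $F_n$ and $\sigma_j^{(n)}$ off $F_n$, with disjoint auxiliary alphabets and both metrics halved. Halving lowers the score by $(\log2)/n$. The convergence in Lemma~\ref{lem:repeat} holds in $L^1$, so the complement of $F_n$ contributes $(1-\lambda)(R_\theta[\sigma_j],D_\theta[\sigma_j])+o(1)$ to the two means. Hence
\[
\lambda(R',D')+(1-\lambda)(R_\theta[\sigma_j],D_\theta[\sigma_j])\in\cR_\theta\qquad\text{for all }j .
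\]
The contraction $z\mapsto\lambda(R',D')+(1-\lambda)z$ therefore maps the nonempty closed set $\cR_\theta$ into itself. Its fixed point $(R',D')$ must lie in that set.
\end{proof}

\begin{lemma}\label{lem:strong}
Let $\theta$ be ergodic and conditionally concentrated. For codes with $\liminf\frac1n\log|\cM|\ge R$, put $\delta_\theta(m,v)=\E_\theta[\Delta_n|M=m,V=v]$. Then
\begin{align}
P_\theta\{\hat M=M,\ \delta_\theta(M,V)\le D'\}&\to0\quad\text{for all }D'<D_\theta(R),\label{eq:s1}\\
P_\theta\{\delta_\theta(M,V)\le D'\}&\to0\quad\text{for all }D'<D_\theta(0).\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
Suppose that the probability in \eqref{eq:s1} is at least $3\beta>0$ infinitely often. Fix $\gamma>0$. Let $G(v)$ be the set of $m$ for which $(m,v)$ is good under $\theta$ and $\delta_\theta(m,v)\le D'$. By \eqref{eq:good}, $\E_\theta|G(V)|\ge2\beta|\cM|$ infinitely often. For these $n$, the set $F_n=\{v:|G(v)|\ge\beta|\cM|\}$ has probability at least $\beta$.

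On $F_n$, draw $U$ uniformly from $G(v)$, and use the encoder, the estimator and the smoothed metric of the code. For large $n$ the local rate is at least $\frac1n\log(\beta|\cM|)-2\gamma\ge R-3\gamma$, and the conditional mean distortion is at most $D'$. Lemma~\ref{lem:switch} gives $(R-3\gamma,D')\in\cR_\theta$. As $\gamma$ is arbitrary, $D'\ge D_\theta(R)$. This proves \eqref{eq:s1}.

For \eqref{eq:s2}, take $F_n=\{v:\min_m\delta_\theta(m,v)\le D'\}$. Use a constant $U$ with metric $1$, and the input and estimator of a minimizing message. The score is zero, so Lemma~\ref{lem:switch} forces $P_\theta(F_n)\to0$.
\end{proof}

Write $\Lambda(\theta)=D_\theta(R)-D_\theta(0)\in[0,\infty]$.

\emph{Achievability.} We may assume that the right side of the formula in question is finite. For \eqref{eq:sa}, let $\psi(\theta)$ attain $\langle\Lambda(\Theta)\rangle_\epsilon$. For \eqref{eq:sm}, take a feasible $D$ and let $\psi(\theta)=\mathbf 1\{D_\theta(R)\le D\}$. In both cases $\E\psi\ge1-\epsilon$, and almost surely $D_\Theta(R)<\infty$ where $\psi>0$.

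Fix $\gamma>0$, and let $\chi$ be an independent uniform variable on $[0,1]$. If $\chi<\psi(\Theta)$, let $\nu$ be the least $j$ with
\[
R_\Theta[\sigma_j]>R-\gamma,\qquad D_\Theta[\sigma_j]<D_\Theta(R)+\gamma.
\]
Otherwise let $\nu$ be the least $j$ with $D_\Theta[\sigma_j]<D_\Theta(0)+\gamma$. By (H1) and martingale convergence, there are functions $\nu_n(V^n,\chi)\in\{1,\dots,n\}$ with $\Pr\{\nu_n\ne\nu\}\to0$.

Run $\sigma_{\nu_n}^{(n)}$, include $\nu_n$ in $U$, and divide the metrics by $n$. This lowers the score by at most $(\log n)/n$. To analyze the scheme, run all the $\sigma_j^{(n)}$ on the same states with independent encoder and channel randomness. For each $j$, Lemma~\ref{lem:repeat} gives convergence in probability to $(R_\Theta[\sigma_j],D_\Theta[\sigma_j])$. Since $\nu$ is finite, the same holds at the random index.

Hence the score is at least $R-2\gamma$ with probability at least $1-\epsilon-o(1)$. The bounded variable $\Delta_n$ converges in probability to a limit that is at most
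\[
D_\Theta(0)+\mathbf 1\{\chi<\psi(\Theta)\}\Lambda(\Theta)+\gamma .
\]
Apply Lemma~\ref{lem:coding}, with Remark~\ref{rem:reduce} for the maximal criterion, and let $\gamma\downarrow0$.

\emph{Converse for average distortion.} Take codes achieving $(R,D)$ with error $\epsilon$. Let $s_n(\theta)=P_\theta\{\hat M=M\}$ and $\Lambda_K=\min\{\Lambda,K\}$. Apply \eqref{eq:s1} with $D'$ just below $D_\theta(0)+\Lambda_K(\theta)$, and \eqref{eq:s2} with $D'$ just below $D_\theta(0)$. For almost every $\theta$ this gives
\[
\liminf_{n\to\infty}\big[\E_\theta\Delta_n-D_\theta(0)-s_n(\theta)\Lambda_K(\theta)\big]\ge0 .
\]
The bracket is uniformly bounded, and $\liminf\E s_n(\Theta)\ge1-\epsilon$. Fatou's lemma and \eqref{eq:trim} yield $D\ge\E D_\Theta(0)+\langle\Lambda_K(\Theta)\rangle_\epsilon$. Let $K\to\infty$ and use monotone convergence in the integral in \eqref{eq:trim}.

\emph{Converse for maximal distortion.} Since $\Delta_n$ is bounded, Jensen's inequality gives
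\[
\E(\delta_\Theta(M,V)-D)^+\le\E(\Delta_n-D)^+\to0.
\]
So $\delta_\Theta(M,V)\le D+\gamma$ with probability tending to one. By \eqref{eq:s2} and dominated convergence, $\Pr\{D_\Theta(0)>D+\gamma\}=0$. In the same way, \eqref{eq:s1} gives
\begin{equation}\label{eq:outage}
\Pr\{\hat M=M,\ D_\Theta(R)>D+\gamma\}\to0 .
\end{equation}
Hence $\Pr\{D_\Theta(R)>D+\gamma\}\le\epsilon$. Let $\gamma\downarrow0$.\hfill\qedsymbol

\begin{proof}[Proof of Corollary~\ref{cor:ergodic}]
The formulas are \eqref{eq:sa} and \eqref{eq:sm} for a constant $\Theta$. The derivation of \eqref{eq:outage} used no bound on $P_{e,n}$, so it gives $P_{e,n}\to1$. For the last statement take $V=S$, no $S_d$, and $d\equiv0$. Then Lemma~\ref{lem:suff} applies, and $D_\theta(R)$ is zero up to the displayed value and infinite above it.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Probing over a Channel with Defects}
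Let $V_i\in\{0,1,*\}$ be any stationary process. Let $S_i=(V_i,T_i)$, where the targets $T_i$ are i.i.d.\ uniform bits independent of $V$. The input is binary and there is no $S_d$. The output is $Y_i=X_i$ if $V_i=*$ and $Y_i=V_i$ otherwise. The echo is $Z_i=T_i$ if $X_i=1$ and an erasure otherwise. The targets are estimated under Hamming distortion.

Put $\varphi=P_\theta\{V_1=*\}$. Let $H_b$ be the binary entropy function, with inverse taking values in $[0,\frac12]$. If $\bar p$ is the average probability of sending $0$ at a position with $V_i=*$, then
\[
I(U;Y^k)-I(U;V^k)\le H(Y^k|V^k)\le k\varphi H_b(\bar p),
\]
and the distortion is at least $\varphi\bar p/2$. Both bounds are attained with $k=1$, $U=Y$, and $X=1$ at defects. Thus $D_\theta(0)=0$, and for $R>0$,
\[
D_\theta(R)=\begin{cases}\frac\varphi2H_b^{-1}(R/\varphi),&R\le\varphi\log2,\\ \infty,&\text{otherwise.}\end{cases}
\]
Theorem~\ref{th:stationary} gives both tradeoffs from the law of $\varphi$ alone. For instance, let $\varphi$ be $1$ or $\frac12$ with equal probabilities, and let $R=\frac12\log2$. For $\epsilon<\frac12$ we obtain $D_m=0.125$ and $D_a\approx0.090-0.125\,\epsilon$.

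The single-letter inner bound $\sup[\min_iI(U_i;Y_i)-\max_iI(U_i;S_i)]$ of \cite[Corollary 5]{tan} and \cite[Theorem 3]{chen} can be strictly loose. Drop the targets and mix two i.i.d.\ components with $V=S$. In the first, the state is a fourth symbol under which the channel erases the input with probability $\frac12$. In the second, the states $0,1,*$ have probabilities $\frac14,\frac14,\frac12$. Both components have capacity $\frac12\log2$, and by Corollary~\ref{cor:single} so does the mixture. Since $I(U_1;Y_1)\le\frac12\log2$, the inner bound could approach this value only if $I(U_2;S_2)\to0$. But then Pinsker's inequality gives $I(U_2;Y_2)\le\log2-H_b(\frac14)+o(1)$, which is smaller.

\subsection{A Periodic State}
Let the state alternate between $0$ and $1$ with a uniform phase, so that it is stationary and ergodic. There is no side information and no sensing. The inputs are $1,2,3,4$. State $0$ delivers $1,2$ and erases $3,4$, and state $1$ does the reverse.

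For an input distribution $(p_1,\dots,p_4)$ we have $H(Y_i|S_i)\le H_b(p_1+p_2)+\frac12\log2\le\frac32\log2$. Fano's inequality then gives $C(0)\le\frac32\log2$. A code designed for one phase can use three distinguishable inputs in each position, so $C(\frac12)\ge\log3>C(0)$.

Here $c_0$ is deterministic. Hence the concentration condition cannot be dropped from Theorems~\ref{th:explicit} and~\ref{th:stationary}. Now let the four symbols be actions, let $X$ have no effect, and reveal the phase to the encoder after the action is taken. The model becomes conditionally concentrated and the capacities do not change. So the strong converse of Corollary~\ref{cor:ergodic} does not extend to actions in an arbitrary ergodic environment.

\section{Conclusion}
The general capacity-distortion formulas of action-dependent ISAC hold for all nonnegative distortion functions and extend to all error probabilities. For conditionally concentrated models, the optimal auxiliary and input processes come from mutual information programs. For stationary finite-alphabet models without actions that satisfy (H1) and (H2), the tradeoff is determined by the ergodic components. Mixtures that the encoder cannot identify are covered by Theorem~\ref{th:general}, but we have no explicit formula for them.

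\appendices
\section{Proof of Lemma \ref{lem:suff}}\label{app:suff}
Fix $(a,v,x)$ and a function $\phi$ as in the definition of $\alpha$. In the first case the $B_i$ are independent. The Doob martingale of $\phi(B^n)$ then has increments at most $1/n$ in absolute value, so $\alpha_n\le n^{-1/2}$.

In the second case we use a coupling for contracting chains (cf.\ \cite{marton}). Let $P_i(s'|s)$ be the transition probabilities given $a$, and let $w_i(s')=\Pr\{V_{i+1}^n=v_{i+1}^n\,|\,S_{i+1}=s',a\}$. Given $(a,v)$, the state is a Markov chain with transitions
\[
\frac{P_i(s'|s)w_i(s')}{\sum_{s''}P_i(s''|s)w_i(s'')}\ge\kappa\frac{w_i(s')}{\sum_{s''}w_i(s'')} .
\]
Given the states as well, the $B_i$ are independent, and the law of $B_i$ depends on $S^n$ only through $S_i$. Two copies of $(S_j,B_j)_{j\ge i}$ with different initial values can therefore be coupled to coalesce with probability at least $\kappa$ at each step. They differ in at most $1/\kappa$ positions on average. The Doob martingale of $\phi(B^n)$ along $(S_i,B_i)$ thus has increments at most $1/(n\kappa)$ in absolute value, and $\alpha_n\le1/(\kappa\sqrt n)$.\hfill\qedsymbol

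\section{Proof of Corollary \ref{cor:single}}\label{app:single}
The upper bound holds by definition. For the lower bound, take a scheme $\sigma$ of length $n$. Concatenating independent copies with the product metric preserves $R_\theta[\sigma]$ and $D_\theta[\sigma]$, so we may assume $n=Lk$. In this appendix, the subscript $l$ refers to the $l$-th block of length $k$.

Put $U_l=(U,B^{l-1},V_{l+1}^L)$. Csisz\'ar's sum identity \cite{elgamal} gives
\[
I(U;B^L)+H(V^L|U)\le\sum_{l=1}^L\big[I(U_l;B_l)+H(V_l|U_l)\big].
\]
Also $\sum_lH(V_l)-H(V^L)\le n\eta_k$. Together with \eqref{eq:gibbs}, this yields
\[
n(R_\theta[\sigma]-\eta_k)\le\sum_{l=1}^L\big[I(U_l;B_l)-I(U_l;V_l)\big].
\]

By assumption, $(U_l,X_l)-V_l-(S_l,S_{d,l})$ is a Markov chain. Given $(U,V^L)$, the pairs $(S_l,Z_l)$ are independent, with laws determined by $(V_l,X_l)$. Hence $D_\theta[\sigma]\ge\frac1L\sum_l\E_\theta\,r(V_l,X_l)$.

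Choose $l$ uniformly. Include it in the auxiliary variable, together with an independent finite seed that makes $X_l$ a function of the auxiliary variable and $V_l$. Then pass to maps as in the proof of Lemma~\ref{lem:compete}(a). None of these steps lowers the averaged difference of mutual informations or changes the mean risk. Thus
\[
D_\theta[\sigma]\ge D_\theta^{(k)}(R_\theta[\sigma]-\eta_k).
\]
The function $D_\theta^{(k)}$ is nondecreasing and, by compactness, lower semicontinuous. So the inequality extends to all of $\cR_\theta$.

For i.i.d.\ components we have $\eta_1=0$, and (H2) follows from Lemma~\ref{lem:suff}. Distinct marginals of $V$ give (H1) by the law of large numbers.\hfill\qedsymbol

\end{document}
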